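\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}

\title{Global solvability of uniformly elliptic Markovian flows of forward-backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study flows of forward-backward SDEs which are coupled through both diagonal terms $Y^s_s$ and $Z^s_s$, and whose backward equations depend on $(t,X_t,\E_t[X_s])$. The horizon and the dimensions are arbitrary, and only uniform continuity in $t$ is required. The coefficients are deterministic and satisfy Lipschitz-type and growth conditions. In particular, the volatility is bounded and uniformly elliptic, the terminal condition is bounded, and the drift is bounded in $Z^s_s$. If the volatility does not involve $Z^s_s$, we show that there is a unique decoupling field and that it yields a solution. If no coefficient involves $Z^s_s$, this is the only square-integrable solution, and solutions of the discretized flows approximate it at a sharp rate. If the volatility involves $Z^s_s$ and the algebraic equation of the four-step scheme has a continuous solution, we construct a weak solution. The main tool is an $L^2$-estimate for the supremum of a family of martingale integrands, which is independent of the size of the family and of the regularity of the underlying diffusion.
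\end{abstract}

\section{Introduction}

In this paper, we investigate the following flow of forward-backward stochastic differential equations on a time-interval of arbitrary length:
\begin{equation}\label{flow}
\begin{cases}
dX_s=B(s,X_s,Y^s_s,Z^s_s)\,ds+\Sigma(s,X_s,Y^s_s,Z^s_s)\,dW_s,\ s\in[0,T],\\
dY^t_s=-F(t,s,X_t,\E_t[X_s],X_s,Y^s_s,Z^s_s,Y^t_s,Z^t_s)\,ds+Z^t_s\,dW_s,\ s\in[t,T],\\
X_0=x_0,\ Y^t_T=G(t,X_t,\E_t[X_T],X_T),\ t\in[0,T].
\end{cases}
\end{equation}
There is one backward equation (BSDE) for every starting time $t$. The BSDEs act on the forward equation, and on each other, through the diagonal terms $Y^s_s$ and $Z^s_s$.

Such systems describe open-loop equilibria of time-inconsistent control problems; see Hu, Jin and Zhou~\cite{HJZ}. The pair $(Y^t,Z^t)$ is the adjoint process of the player who acts at time $t$. The variables $t$, $X_t$ and $\E_t[X_s]$ come from non-exponential discounting, state-dependent preferences and nonlinear functions of conditional expectations, respectively. The term $Z^s_s$ appears when the volatility is controlled.

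Hamaguchi~\cite{H} formulated flows in a general framework. For random Lipschitz coefficients not involving $Z^s_s$, he proved well-posedness and convergence of discretized flows when $T$ is small. He posed two problems in \cite[Section 4]{H}. The first is to reach arbitrary horizons by extending the four-step scheme of Ma, Protter and Yong~\cite{MPY}, and he wrote down the expected non-local PDE for data independent of $(X_t,\E_t[X_s])$. The second is to treat the full system \eqref{flow}, in which even the meaning of $Z^s_s$ is unclear.

For classical forward-backward SDEs with a non-degenerate volatility $\Sigma(s,x,y)$, global well-posedness is due to \cite{MPY} and Delarue~\cite{D02,D03}; see Jackson~\cite{J} for quadratic systems. Weak solutions were studied by Ma, Zhang and Zheng~\cite{MZZ} and, for scalar $Y$ and a volatility depending on $Z$, by Wang and Zhang~\cite{WZ}. For equations with two time variables, the global results of Yong~\cite{Y}, Wang~\cite{W} and Lei and Pun~\cite{LP} concern a volatility which does not depend on the unknown. Li, Wang and Yong~\cite{LWY} solved deterministic coupled Volterra equations under a monotonicity condition. Recently, L\"u, Ma and Wang~\cite{LMW} proved global well-posedness of the scalar HJB equation for closed-loop equilibria with controlled volatility. They use smoothness in $t$, and they point out that their reduction does not extend to costs depending on the initial state. Possama\"i and Rodriguez Polo~\cite{PR} approach such costs through a system of BSDEs. For backward stochastic Volterra integral equations, Hamaguchi~\cite{H2} and Hern\'andez and Possama\"i~\cite{HP} control $Z^s_s$ by differentiating in $t$. This is not directly possible in \eqref{flow}, even for smooth coefficients, because $t\mapsto(X_t,\E_t[X_s])$ is as rough as a Brownian path.

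We address both problems of \cite{H} in the setting of the four-step scheme. The coefficients are deterministic and of Lipschitz type, $\Sigma$ is bounded and uniformly elliptic, $G$ is bounded, $B$ grows at most linearly in $Y^s_s$, and $F$ grows at most linearly in its last four arguments. We assume no monotonicity or smallness, and the modulus of continuity in $t$ is arbitrary.

Our first contribution is the four-step scheme for flows (Theorem~\ref{strong}). If $\Sigma$ does not involve $Z^s_s$, then for every $T$ and in all dimensions there is a unique decoupling field, and it yields a solution of \eqref{flow}. Here $B$ and $F$ may involve $Z^s_s$, and $F$ and $G$ may involve $(X_t,\E_t[X_s])$. If no coefficient involves $Z^s_s$, the solution is unique in the whole class of \cite{H}, and we obtain a sharp error bound for solutions of the discretized flows (Theorem~\ref{unique}).

Our second contribution concerns a volatility which involves $Z^s_s$. We assume that the algebraic equation $\zeta=p\Sigma(s,x,\eta,\zeta)$ has a solution which is continuous in $(\eta,p)$. Then \eqref{flow} has a weak solution for every $T$ and in all dimensions (Theorem~\ref{weak}). Here ``weak'' means that the filtration may be larger than the Brownian one, so that the BSDEs may contain an orthogonal martingale. If the state is scalar and the solution of the algebraic equation is locally Lipschitz, the Brownian filtration suffices (Proposition~\ref{scalar}). In all cases $t\mapsto Z^t_s$ is continuous, and $Z^s_s$ is its value at $t=s$.

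Our third contribution is the estimate behind these results (Theorem~\ref{maximal}). The classical a priori bound follows from It\^o's formula for $|Y|^2$. In a flow this controls each $Z^t$ separately and says nothing about $Z^s_s$. Gaussian gradient estimates would control $Z^s_s$, but they need a modulus of continuity of the volatility, which depends on the unknown. We bound $\E\int_0^T\sup_t|Z^t_s|^2\,ds$ by using ellipticity alone. The idea is to decompose all the data over one partition of the state space, compare the resulting positive martingales with their averages by the local maximum principle, and apply the uniform convexity of $\ell^q$ with $q$ close to $1$. The constant grows only logarithmically with the size of the drift, which allows us to close the a priori bound on every time-interval.

Section~\ref{s2} contains the assumptions and definitions. In Section~\ref{s3} we prove the maximal estimate, and in Section~\ref{s4} we construct solutions. Section~\ref{s5} treats uniqueness and approximation. Section~\ref{s6} discusses the assumptions and the remaining questions.

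\section{A flow with two diagonal terms}\label{s2}

\subsection{Notations}

The processes $X$, $Y^t$, $Z^t$ and the Brownian motion $W$ take values in $\R^n$, $\R^m$, $\R^{m\times d}$ and $\R^d$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The arguments of the coefficients are denoted as in
\[
B(s,x,\eta,\zeta),\quad \Sigma(s,x,\eta,\zeta),\quad F(t,s,\xi,\bar x,x,\eta,\zeta,y,z),\quad G(t,\xi,\bar x,x).
\]
The Jacobian and the Hessian in $x$ are $\nabla$ and $\nabla^2$. The supremum norm is $\|\cdot\|_\infty$, and $[\,\cdot\,]_a$ is the H\"older seminorm of order $a\in(0,1]$ in $x$. Convergence in measure on $(0,T)\times\R^n$ is always meant locally. Unless stated otherwise, $C$ depends only on $n,m,d,T$ and the constant $L$ below.

\subsection{Assumptions and equilibrium solutions}

\begin{assum}
\begin{description}
\item[(A1)] The coefficients are deterministic Borel functions. For some $L\ge1$,
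\begin{gather*}
|B|\le L(1+|\eta|),\qquad |\Sigma|\le L,\qquad \Sigma\Sigma^\top\ge L^{-1}I_n,\\
|F|\le L(1+|\eta|+|\zeta|+|y|+|z|),\qquad |G|\le L.
\end{gather*}
\item[(A2)] $B$ and $\Sigma$ are $L$-Lipschitz in $(x,\eta,\zeta)$. There is a continuous, concave, strictly increasing function $\rho$ with $\rho(0)=0$ such that
\begin{align*}
|G-G'|&\le L\delta,\\
|F-F'|&\le L(|y-y'|+|z-z'|)\\
&\quad+L(1+|\eta|+|\zeta|+|y|+|z|)(\delta+|\eta-\eta'|+|\zeta-\zeta'|).
\end{align*}
Here $F'$ and $G'$ are the values at the primed arguments, with the same $s$, and $\delta:=\rho(|t-t'|)+|\xi-\xi'|+|\bar x-\bar x'|+|x-x'|$.
\item[(A3)] There is a Borel function $\hat\zeta(s,x,\eta,p)$, continuous in $(\eta,p)\in\R^m\times\R^{m\times n}$, such that $\hat\zeta=p\,\Sigma(s,x,\eta,\hat\zeta)$.
\end{description}
\end{assum}

\begin{rem}
Every modulus of continuity on $[0,T]$ is dominated by a function $\rho$ as in (A2). The last factor in (A2) accommodates adjoint equations, in which $(y,z)$ is multiplied by functions of $(x,\eta,\zeta)$.

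Assumption (A3) is automatic if $\Sigma$ is independent of $\zeta$. In general the algebraic equation has a root by Brouwer's theorem, and (A3) holds if the root is always unique. Since a root satisfies $|p|\le\sqrt L|\zeta|$, a sufficient condition is
\[
\min(|\zeta|,|\zeta'|)\,|\Sigma(s,x,\eta,\zeta)-\Sigma(s,x,\eta,\zeta')|<L^{-1/2}|\zeta-\zeta'|\quad\text{for }\zeta\ne\zeta'.
\]
\end{rem}

\begin{defi}\label{def}
A \emph{weak equilibrium solution} of \eqref{flow} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ for this filtration, and progressively measurable processes $X$ and $(Y^t_s,Z^t_s,N^t_s)_{s\in[t,T]}$, $t\in[0,T]$, with the following properties.
\begin{enumerate}
\item[(i)] $X$ and $Y^t$ are continuous, and
\[
\E\Bigl[\sup_s|X_s|^2\Bigr]+\sup_t\E\Bigl[\sup_{s\ge t}|Y^t_s|^2+\int_t^T|Z^t_s|^2ds\Bigr]<\infty.
\]
Each $N^t$ is a continuous square-integrable martingale with $N^t_t=0$ and $\langle N^t,W\rangle=0$.
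\item[(ii)] For a.e.\ $(s,\omega)$ the map $[0,s]\ni t\mapsto Z^t_s$ is continuous, and $\E\int_0^T\sup_{t\le s}|Z^t_s|^2ds<\infty$.
\item[(iii)] The diagonal terms occurring in \eqref{flow} are progressively measurable, and \eqref{flow} holds for each $t$ with $dN^t_s$ added to the right hand side of the second line.
\end{enumerate}
If the filtration is the augmented filtration of $W$, so that $N^t=0$, we call $(X,Y,Z)$ an \emph{equilibrium solution}.
\end{defi}

By (ii), $Z^s_s$ is determined a.e.\ by the processes $Z^t$ with rational $t$. Hence it does not depend on a choice of versions. When no coefficient involves $\zeta$, the definition in \cite{H} is the above one without (ii).

\section{A maximal estimate for martingale integrands}\label{s3}

\subsection{Known estimates for non-degenerate diffusions}

We call a pair of Borel functions $(b,\sigma)\colon[0,T]\times\R^n\to\R^n\times\R^{n\times d}$ \emph{regular} if $b$ is bounded, $|\sigma|\le L$, $\sigma\sigma^\top\ge L^{-1}I_n$, and both are Lipschitz in $x$ uniformly in $s$. Constants denoted by $C$ do not depend on these Lipschitz constants. We denote by $\E_{t,x}$ the expectation for the corresponding diffusion $X$ started at $(t,x)$, by $P_{s,r}$ its transition operators, and by $\cL v=\frac12\tr(\sigma\sigma^\top\nabla^2v)+\nabla v\,b$ its generator, acting componentwise. For $\gamma\ge0$ we put
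\[
\|w\|_\gamma^2:=\sup_{t,x}\E_{t,x}\int_t^Te^{2\gamma s}|w(s,X_s)|^2\,ds.
\]
We use the following facts about regular pairs.

\begin{description}
\item[(F1)] (See \cite{MPZ}.) $P_{s,r}$ has a positive density whose $j$-th derivative in $x$, $j\le2$, is bounded by $K(r-s)^{-(n+j)/2}e^{-|x-y|^2/(K(r-s))}$. After enlarging $K$, this gives, for $j=1,2$ and $a\in(0,1]$,
\begin{equation}\label{heat}
\|\nabla^jP_{s,r}f\|_\infty\le K(r-s)^{-j/2}\min\bigl\{\|f\|_\infty,\,(r-s)^{a/2}[f]_a\bigr\}.
\end{equation}
The constant $K$ depends on the pair. If $b=0$, it does so only through an exponent $\alpha>0$ and a bound for $\sup_s[\sigma(s)]_\alpha$. For bounded Borel $g$ and $f$, the function
\begin{equation}\label{pot}
v(s)=P_{s,T}g+\int_s^TP_{s,r}f(r)\,dr
\end{equation}
is locally in $W^{1,2}_q$ on $\{s<T\}$ for all $q<\infty$ and solves $\partial_sv+\cL v+f=0$ a.e.\ \cite{K08}. We call $(g,f)$ the \emph{data} of $v$. It\^o's formula applies to functions of this class and uniformly elliptic It\^o processes with bounded coefficients \cite[Section 2.10]{K80}.

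\item[(F2)] (Local maximum principle and H\"older estimate; \cite{KS}, \cite[Chapter VII]{Li}.) There is $\alpha_0=\alpha_0(n,L)\in(0,1)$ with the following property. If $v=P_{\cdot,r}f$, $R\le1$, $R\|b\|_\infty\le1$ and $s+R^2\le r$, then
\begin{gather*}
|v(s,x)|\le \frac{C}{R^{n+2}}\int_s^{s+R^2}\!\!\int_{|y-x|<R}|v(s',y)|\,dy\,ds',\\
|v(s,x)-v(s,x')|\le C\bigl(|x-x'|/R\bigr)^{\alpha_0}\|f\|_\infty.
\end{gather*}

\item[(F3)] (Occupation times; \cite[Chapter 2]{K80}, \cite{KS,K12}.) For Borel sets $E$ we have $\|\1_E\|_0^2\le K\Leb(E)^{1/(n+1)}$. Conversely, for every compact $Q\subset(0,T)\times\R^n$ and $\ep>0$ there is $c>0$ such that $\|\1_E\|_0\ge c$ whenever $E\subset Q$ and $\Leb(E)\ge\ep$. Here $K$ and $c$ depend on the pair only through a bound for $\|b\|_\infty$.

\item[(F4)] (The $W^{2,\ep}$-estimate; \cite[Proposition 3.1]{Da}, after time reversal and scaling.) Each point of $(0,T)\times\R^n$ has relatively compact neighbourhoods $Q'\subset Q=I\times O$, with $O$ a ball, for which the following holds. Let $v$ be real-valued and in $W^{1,2}_q(Q)$ for all $q<\infty$, with $|v|\le M$ and $\partial_sv+\frac12\tr(\sigma\sigma^\top\nabla^2v)\le M$. Then, for $R>0$, the inequality
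\[
v(s,y)\ge v(s,x)+\nabla v(s,x)(y-x)-R|y-x|^2\quad\text{for all }y\in O
\]
holds for all $(s,x)\in Q'$ outside a set of measure at most $K(M/R)^{\ep_0}$. The constants $K,\ep_0>0$ depend only on $n$, $L$ and $Q$.
\end{description}

We also use the singular Gronwall inequality \cite[Lemma 7.1.1]{He}. If $E\ge0$ is bounded, $0\le c<1$, and $E(s)\le A(T-s)^{-c}+K\int_s^T(r-s)^{-1/2}E(r)\,dr$, then $E(s)\le K'A(T-s)^{-c}$ with $K'=K'(K,c,T)$.

\subsection{The maximal estimate}

The first lemma is a martingale form of the $2$-uniform convexity of $\ell^q$; see Pisier~\cite{P} and Ball, Carlen and Lieb~\cite{BCL}. The way we use it is related to the entropy bound for the variation of martingales of probabilities in Neyman~\cite{N}.

\begin{lemm}\label{cotype}
Let $M_i$ be finitely many positive bounded martingales on $[t,t']$ with $dM_i=z_i\,dW$. Let $\pi_i>0$, $\sum_i\pi_i=1$ and $1<q\le2$, and put $S:=\sum_i\pi_i^{1-q}M_i^q$. Then
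\[
(q-1)\,\E\int_t^{t'}\Bigl(\sum_i|z_i|\Bigr)^2ds\le\E\bigl[S_{t'}^{2/q}\bigr].
\]
\end{lemm}

\begin{proof}
Put $J:=\sum_i\pi_i^{1-q}M_i^{q-2}|z_i|^2$. The drift of $S$ is $\frac12q(q-1)J$. Since $2/q\ge1$, the drift of $S^{2/q}$ is at least $(q-1)S^{2/q-1}J$. The Cauchy--Schwarz and Jensen inequalities give
\[
\Bigl(\sum_i|z_i|\Bigr)^2\le J\sum_i\pi_i(M_i/\pi_i)^{2-q}\le JS^{2/q-1}.
\]
It remains to localize and take expectations.
\end{proof}

In the rest of this section $(b,\sigma)$ is regular, and $\beta\ge3$ is a bound for $\|b\|_\infty$.

\begin{lemm}\label{one time}
Let $f^j\colon\R^n\to\R^m$, $j\in\mathbb N$, be Borel functions with $|f^j|\le w$, where $w$ is bounded and Borel. Put $H_{s,r}:=\sup_j|\nabla P_{s,r}f^j|$. Then, for $0<\delta\le r-t$,
\[
\E_{t,x}\int_t^{r-\delta}H_{s,r}(X_s)^2\,ds\le C\log(\beta+\delta^{-1})\,\mathcal A_{t,x}(r,w),
\]
where
\[
\mathcal A_{t,x}(r,w):=P_{t,r}(w^2)(x)+\int_t^r\!\!\int_{\R^n}\frac{P_{s,r}(w^2)(y)}{(1+|y-x|)^{n+1}}\,dy\,ds.
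\]
\end{lemm}

\begin{proof}
By monotone convergence we may assume that the family is finite. We approximate the functions $f^j/w$ (defined as $0$ where $w=0$) uniformly by simple functions. In view of \eqref{heat}, we may then assume that $f^j=w\sum_ia_{ji}\1_{A_i}$, where $|a_{ji}|\le1$ and $(A_i)$ is a finite Borel partition of $\R^n$. We discard the indices for which $w\1_{A_i}=0$ a.e.

The functions $v_i(s,y):=P_{s,r}(w\1_{A_i})(y)$ are positive for $s<r$. The martingales $M_i(s):=v_i(s,X_s)$ have integrands $z_i=(\nabla v_i\,\sigma)(s,X_s)$, and ellipticity gives
\begin{equation}\label{Hz}
H_{s,r}(X_s)\le\sqrt L\sum_i|z_i(s)|.
\end{equation}
Define
\[
c_i:=\int_t^r\!\!\int_{\R^n}\frac{v_i(s,y)}{(1+|y-x|)^{n+1}}\,dy\,ds,\qquad c:=\sum_ic_i,\qquad\pi_i:=\frac{c_i}c.
\]
Let $\Theta:=\beta+\delta^{-1}$. We apply the first estimate of (F2) at $(r-\delta,X_{r-\delta})$ with $R=\min(\sqrt\delta,\beta^{-1})\ge\Theta^{-1}$. It gives
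\[
M_i(r-\delta)\le\kappa c_i,\qquad\kappa:=C\Theta^{n+2}(1+|X_{r-\delta}-x|)^{n+1}.
\]
The random variable $\kappa$ is the same for all $i$, and $\E_{t,x}[\kappa^2]\le C\Theta^{4n+6}$. With $M:=\sum_iM_i(r-\delta)$, we obtain $S_{r-\delta}\le(\kappa c)^{q-1}M$. H\"older's inequality yields
\[
\E_{t,x}\bigl[S_{r-\delta}^{2/q}\bigr]\le\bigl(c^2\,\E_{t,x}[\kappa^2]\bigr)^{1-1/q}\,\E_{t,x}[M^2]^{1/q}
\le\bigl(C\Theta^{4n+6}\bigr)^{1-1/q}\bigl(c^2+\E_{t,x}[M^2]\bigr).
\]
Choose $q=1+1/\log\Theta$. Then the first factor on the right is at most $C$. Since $\sum_iv_i=P_{\cdot,r}w$, Jensen's inequality shows that the second factor is at most $C\mathcal A_{t,x}(r,w)$. The assertion follows from Lemma~\ref{cotype} and \eqref{Hz}.
\end{proof}

\begin{theo}\label{maximal}
Let $v^j$, $j\in\mathbb N$, be given by \eqref{pot} with data $(g^j,f^j)$. Suppose that $\|g^j\|_\infty+[g^j]_{1/2}\le A$ and $|f^j|\le w$, where $w$ is a bounded Borel function on $[0,T]\times\R^n$. Then $V:=\sup_j(|v^j|+|\nabla v^j|)$ satisfies, for every $\gamma\ge1$,
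\begin{equation}\label{max}
\|V\|_\gamma\le Ce^{\gamma T}A\log\beta+C\sqrt{\frac{\log(\beta+\gamma)}\gamma}\,\|w\|_\gamma .
\end{equation}
\end{theo}

\begin{proof}
By linearity we may treat the two kinds of data separately. Fix a starting point $(t,x)$.

Suppose first that $f^j=0$. Then $|v^j|\le A$. We divide $[t,T)$ into the intervals $[T-2\delta,T-\delta)$ with $\delta=2^{-k}(T-t)$, $k\ge1$. On each of them we condition on $X_{T-2\delta}=y$ and apply Lemma~\ref{one time} to the functions $g^j-g^j(y)$. These are dominated by $w_y:=A\min(|\cdot-y|^{1/2},2)$, and
\[
\mathcal A_{T-2\delta,y}(T,w_y)\le CA^2\min(\beta\sqrt\delta,1).
\]
Hence
\[
\E_{t,x}\int_t^T\sup_j|\nabla v^j(s,X_s)|^2ds\le CA^2\sum_\delta\log(\beta+\delta^{-1})\min(\beta\sqrt\delta,1)\le CA^2(\log\beta)^2.
\]
Indeed, at most $C\log\beta$ terms have $\delta\ge\beta^{-2}$, each of them is at most $C\log\beta$, and the other terms sum to at most $C\log\beta$.

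Suppose next that $g^j=0$. The Cauchy--Schwarz inequality gives $e^{\gamma s}|v^j(s,\cdot)|\le\gamma^{-1/2}\|w\|_\gamma$, so only the gradients remain. Put $H_{s,r}:=\sup_j|\nabla P_{s,r}f^j(r)|$ and $\phi(\delta):=\min(\gamma\delta,1)^{1/2}$. Since $\int_0^\infty e^{-2\gamma\delta}\phi(\delta)^{-1}d\delta\le3/\gamma$, we have
\begin{equation}\label{CS}
e^{2\gamma s}\sup_j|\nabla v^j(s)|^2\le e^{2\gamma s}\Bigl(\int_s^TH_{s,r}\,dr\Bigr)^2\le\frac3\gamma\int_s^Te^{2\gamma r}\phi(r-s)H_{s,r}^2\,dr.
\end{equation}
Moreover,
\[
\int_0^\infty\phi'(\delta)\log(\beta+\delta^{-1})\,d\delta=\int_0^1\log(\beta+\gamma a^{-2})\,da\le3\log(\beta+\gamma).
\]
Fubini's theorem and Lemma~\ref{one time} therefore give
\begin{align*}
\E_{t,x}\int_t^r\phi(r-s)H_{s,r}(X_s)^2ds&=\int_0^{r-t}\phi'(\delta)\,\E_{t,x}\int_t^{r-\delta}H_{s,r}(X_s)^2ds\,d\delta\\
&\le C\log(\beta+\gamma)\,\mathcal A_{t,x}(r,w(r)).
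\end{align*}
Finally, $\int_t^Te^{2\gamma r}\mathcal A_{t,x}(r,w(r))\,dr\le C\|w\|_\gamma^2$, because $\|w\|_\gamma$ is a supremum over all starting points. Integrating \eqref{CS} along $X$, we obtain \eqref{max}.
\end{proof}

\section{Solvability on arbitrary time-intervals}\label{s4}

Assumptions (A1) and (A2) are in force throughout this section.

\subsection{A priori estimates}

We collect the variables which are frozen at the starting time into one parameter
\[
\lambda=(t,\xi,\chi)\in\Lambda:=[0,T]\times\R^n\times C([0,T];\R^n).
\]
We equip $\Lambda$ with the metric $D(\lambda,\lambda'):=\rho(|t-t'|)+|\xi-\xi'|+\|\chi-\chi'\|_\infty$ and fix a countable dense subset $\Lambda_0$. Put
\[
F^\lambda(s,x,\eta,\zeta,y,z):=F(t\wedge s,s,\xi,\chi_s,x,\eta,\zeta,y,z),\qquad G^\lambda(x):=G(t,\xi,\chi_T,x).
\]
Given functions $\theta^\lambda(s,x)\in\R^m$ and $\mu(s,x)=(\mu_r(s,x))_{r\in[0,T]}\in C([0,T];\R^n)$, we define their diagonal values by
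\begin{equation}\label{diag}
\ell(s,x):=(s,x,\mu(s,x))\in\Lambda,\qquad (u,p)(s,x):=(\theta^\lambda,\nabla\theta^\lambda)(s,x)\big|_{\lambda=\ell(s,x)}.
\end{equation}
For a regular pair $(b,\sigma)$, we take $\mu_r(s,x):=\E_{s,x}[X_{r\vee s}]$ and consider the system
\begin{equation}\label{mild}
\theta^\lambda(s)=P_{s,T}G^\lambda+\int_s^TP_{s,r}f^\lambda(r)\,dr,\qquad f^\lambda:=F^\lambda(\cdot,u,p\sigma,\theta^\lambda,\nabla\theta^\lambda\sigma).
\end{equation}

\begin{lemm}\label{frozen}
For every regular pair, \eqref{mild} has a unique solution among the Borel functions on $\Lambda\times[0,T)\times\R^n$ which are $C^1$ in $x$ and for which $\theta$ and $\nabla\theta$ are bounded and continuous in $\lambda$. The functions $\theta(s,\cdot)$ and $\mu(s,\cdot)$ depend only on the restriction of the pair to $[s,T]$.
\end{lemm}

\begin{proof}
In this proof the constants may depend on the pair. Compose $F$ with the projection of $(\eta,\zeta,y,z)$ onto a large ball. The new generator is Lipschitz in these variables and still satisfies (A1). By (F1) and dominated convergence, the right hand side of \eqref{mild} maps the stated class into itself. By \eqref{heat}, it is a contraction for the norm $\sup e^{\gamma s}(|\theta|+|\nabla\theta|)$ when $\gamma$ is large. For the fixed point, $E(s):=\sup_{\lambda,x}(|\theta^\lambda|+|\nabla\theta^\lambda|)(s,x)$ satisfies
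\[
E(s)\le K+K\int_s^T(r-s)^{-1/2}E(r)\,dr
\]
with $K$ independent of the radius of the ball. Thus the projection is inactive when the radius is large. Uniqueness and the last assertion follow from the same contraction on $[s,T]$.
\end{proof}

We set $\theta^\lambda(T):=G^\lambda$. By continuity, the suprema over $\lambda$ below may be taken over $\Lambda_0$.

\begin{prop}\label{apriori}
Suppose that the regular pair and the solution of \eqref{mild} satisfy
\begin{equation}\label{bgrowth}
\|b(s)\|_\infty\le L\Bigl(1+\sup_{r\ge s}\|u(r)\|_\infty\Bigr),\quad s\in[0,T].
\end{equation}
Then the following estimates hold with $\alpha:=\alpha_0/2$.
\begin{enumerate}
\item[(i)] $|\theta^\lambda|+|b|\le C$ and $\bigl\|\sup_\lambda|\nabla\theta^\lambda|\bigr\|_0\le C$.
\item[(ii)] $|\theta^\lambda-\theta^{\lambda'}|\le CD(\lambda,\lambda')$, and $\bigl\|\sup_{D(\lambda,\lambda')<\ep}|\nabla\theta^\lambda-\nabla\theta^{\lambda'}|\bigr\|_0\le C\sqrt\ep$ for $\ep\le1$.
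\item[(iii)] The functions $\theta^\lambda(s,x)$ and $\mu_r(s,x)-x$ are H\"older continuous of order $\alpha$ in $x$ and $\alpha/2$ in $s$, with constant $C$. Moreover, $|\mu_r-\mu_{r'}|\le C|r-r'|$ and $[u(s)]_\alpha\le C$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The function $w:=1+\sup_\lambda(|\theta^\lambda|+|\nabla\theta^\lambda|)$ is bounded by Lemma~\ref{frozen}, and $|f^\lambda|\le Cw$. Fix $t_1\in(0,T]$ and let $t_0:=(t_1-h)^+$, where $h>0$ will be chosen below. Put
\[
w':=w\1_{[t_0,t_1)},\qquad K':=\|w'\|_0,\qquad K:=\|w\1_{[t_1,T)}\|_0.
\]
By \eqref{mild} and \eqref{bgrowth}, on $[t_0,T]$ we have
\begin{equation}\label{beta}
|\theta^\lambda|+|b|\le\beta:=C(1+K+K'),
\end{equation}
where $C\ge3$. By the Markov property, replacing $b$ by $0$ before $t_0$ does not change the norms of functions supported in $[t_0,T]$. We make this replacement, so that Theorem~\ref{maximal} applies with this $\beta$.

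On $[t_0,T]$, write $\theta^\lambda$ as the sum of the functions with data $(G^\lambda,f^\lambda\1_{[t_1,T)})$ and $(0,f^\lambda\1_{[t_0,t_1)})$. We apply Theorem~\ref{maximal} to the first family with exponent $1$, and to the second with exponent $\gamma$. This gives
\[
\|w'\|_\gamma\le Ce^{\gamma t_1}(1+K)\log\beta+C\sqrt{\frac{\log(\beta+\gamma)}\gamma}\,\|w'\|_\gamma.
\]
Take $\gamma=C_1\log\beta$. Then $\log(\beta+\gamma)/\gamma\le(1+\log(1+C_1))/C_1$. We can thus fix $C_1=C_1(n,m,d,L,T)$ so that the last term is at most $\frac12\|w'\|_\gamma$. With $h:=1/(2C_1)$ we get
\[
K'\le e^{-\gamma t_0}\|w'\|_\gamma\le C(1+K)\,\beta^{1/2}\log\beta.
\]
By \eqref{beta}, the right hand side grows sublinearly in $K'$. Hence $K'$ is bounded in terms of $K$ and $n,m,d,L,T$. We start from $t_1=T$, where $K=0$, and repeat this step $\lceil T/h\rceil$ times. We obtain $\|w\|_0\le C$, and (i) follows.

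(ii) By (A2),
\[
|f^\lambda-f^{\lambda'}|\le CwD(\lambda,\lambda')+C\bigl(|\theta^\lambda-\theta^{\lambda'}|+|\nabla\theta^\lambda-\nabla\theta^{\lambda'}|\bigr).
\]
The first estimate is the standard BSDE estimate for $(\theta^\lambda-\theta^{\lambda'})(r,X_r)$ under $\E_{s,x}$, combined with $\|w\|_0\le C$. For the second, apply Theorem~\ref{maximal} to the differences $\theta^\lambda-\theta^{\lambda'}$ with $\lambda,\lambda'\in\Lambda_0$ and $D(\lambda,\lambda')<\ep$. Their terminal values are bounded by $L\ep$ and are $2L$-Lipschitz, so we may take $A=C\sqrt\ep$. For a large fixed $\gamma$ we get $\|V\|_\gamma\le C\sqrt\ep+\frac12\|V\|_\gamma$.

(iii) Let $v$ have data $(g,f)$ with $\|g\|_\infty+[g]_1+\|f\|_0\le C$. Then $|v|\le C$ and
\begin{equation}\label{short}
|v(s)-P_{s,s'}v(s')|\le C\sqrt{s'-s},\quad s\le s'\le T.
\end{equation}
Let $h:=|x-x'|$ be small. If $s+h\le T$, we use \eqref{short} with $s'=s+h$ and (F2) with $R=\sqrt h$. Otherwise \eqref{short} gives $|v(s)-g|\le C\sqrt h$. In both cases $|v(s,x)-v(s,x')|\le Ch^\alpha$. Using \eqref{short} again, we get
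\[
|v(s,x)-v(s',x)|\le C\sqrt{s'-s}+C\,\E_{s,x}|X_{s'}-x|^\alpha\le C(s'-s)^{\alpha/2}.
\]
This applies to $\theta^\lambda$. With $r$ in place of $T$, it also applies to $\mu_r(s,x)-x=\int_s^{r\vee s}P_{s,s'}b(s')(x)\,ds'$, and this formula gives the Lipschitz bound in $r$. The bound for $u$ follows from these estimates and (ii).
\end{proof}

\subsection{Existence of weak equilibrium solutions}

We now couple the pair to the solution of \eqref{mild} with a small time shift. Let $J_k$ be convolution in $x$ with a smooth probability density supported in $\{|x|\le1/k\}$. Let $\iota(\zeta):=\zeta/(1+|\zeta|)$, a homeomorphism onto the open unit ball. We construct regular pairs
\[
(b_k,\sigma_k):=(B,\Sigma)(\cdot,\eta_k,\zeta_k),
\]
with associated functions $\theta_k,\mu_k,\ell_k,u_k,p_k,f_k$, as follows. For $s>T-2/k$ we put $(\eta_k,\zeta_k)=0$. For $s\le T-2/k$ we put
\begin{equation}\label{scheme}
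\eta_k(s):=J_k\bigl[u_k(s+\tfrac1k)\bigr],\qquad\iota(\zeta_k(s)):=J_k\bigl[\iota(\hat\zeta_k(s+\tfrac1k))\bigr],
\end{equation}
where $\hat\zeta_k:=\hat\zeta(\cdot,u_k,p_k)$. By the last assertion of Lemma~\ref{frozen}, this determines the pair backwards in finitely many steps of length $1/k$. At each step $u_k$ and $|\hat\zeta_k|\le L|p_k|$ are bounded, so the pair is regular. It satisfies \eqref{bgrowth}, and hence Proposition~\ref{apriori} holds uniformly in $k$.

\begin{lemm}\label{compact}
Suppose that (A1)--(A3) hold. Along a subsequence, the following assertions are true.
\begin{enumerate}
\item[(i)] $(\theta_k,\mu_k)$ converges uniformly on compact sets to a continuous pair $(\theta,\mu)$. We define $\ell$ and $u$ from this pair by \eqref{diag}.
\item[(ii)] There is a Borel function $\psi^\lambda(s,x)$, continuous in $\lambda$, such that $\nabla\theta_k^\lambda\to\psi^\lambda$ a.e.\ for each $\lambda\in\Lambda_0$. Moreover, $p_k\to p$ in measure, where $p(s,x):=\psi^{\ell(s,x)}(s,x)$.
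\item[(iii)] $(b_k,\sigma_k)$ converges in measure to a bounded Borel pair satisfying $(b,\sigma)=(B,\Sigma)(\cdot,u,p\sigma)$. For $\lambda\in\Lambda_0$, $f_k^\lambda$ converges in measure to $f^\lambda:=F^\lambda(\cdot,u,p\sigma,\theta^\lambda,\psi^\lambda\sigma)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Assertion (i) follows from Proposition~\ref{apriori} and the Arzel\`a--Ascoli theorem.

To prove (ii), fix $\lambda\in\Lambda_0$. Splitting the source into its positive and negative parts, we write each component of $\theta_k^\lambda$ as a difference of two functions of the form \eqref{pot} with nonnegative sources. Let $v_k$ be one of them. By the proof of Proposition~\ref{apriori}(iii), the $v_k$ are uniformly bounded and equicontinuous, so we may assume that they converge locally uniformly. The function $\tilde v_k:=-e^{-v_k}$ satisfies
\[
\partial_s\tilde v_k+\tfrac12\tr(\sigma_k\sigma_k^\top\nabla^2\tilde v_k)\le e^{-v_k}\Bigl(|b_k||\nabla v_k|-\frac{|\nabla v_k|^2}{2L}\Bigr)\le C.
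\]
Take $Q'\subset I\times O$ as in (F4). Let $U_{k,R}(s,\cdot)$ be the convex envelope on $O$ of $\tilde v_k(s,\cdot)+R|\cdot|^2$. By (F4), outside a subset of $Q'$ whose measure tends to $0$ as $R\to\infty$, uniformly in $k$, the function touches its envelope. At such points $\nabla\tilde v_k=\nabla U_{k,R}-2Rx^\top$. For fixed $R$ the envelopes converge uniformly as $k\to\infty$, and by convexity their gradients converge a.e. It follows that $\nabla\tilde v_k$, and hence $\nabla v_k$, is a Cauchy sequence in measure on $Q'$. A diagonal argument gives the a.e.\ limits $\psi^\lambda$, $\lambda\in\Lambda_0$.

Let $\Psi_{k,\ep}$ and $\Psi_\ep$ be the suprema of $|\nabla\theta_k^\lambda-\nabla\theta_k^{\lambda'}|$ and $|\psi^\lambda-\psi^{\lambda'}|$ over $\lambda,\lambda'\in\Lambda_0$ with $D(\lambda,\lambda')<\ep$. We combine Proposition~\ref{apriori}(ii), Chebyshev's inequality and the lower bound in (F3). For each compact $Q\subset(0,T)\times\R^n$ and $a>0$, they give
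\begin{equation}\label{osc}
\lim_{\ep\downarrow0}\sup_k\Leb\bigl(Q\cap\{\Psi_{k,\ep}>a\}\bigr)=0.
\end{equation}
Since $\Psi_\ep\le\liminf_k\Psi_{k,\ep}$ a.e.\ and $\Psi_\ep$ is monotone in $\ep$, we get $\Psi_\ep\downarrow0$ a.e. Thus, outside a Borel null set of points $(s,x)$, the map $\lambda\mapsto\psi^\lambda(s,x)$ extends continuously to $\Lambda$. On the null set we put $\psi=0$.

As $\ell(Q)$ is compact, there is a finitely valued Borel map $\ell'\colon Q\to\Lambda_0$ with $D(\ell,\ell')<\ep/2$. For large $k$ we have, a.e.\ on $Q$,
\[
|p_k-p|\le\Psi_{k,\ep}+\max_{\lambda\in\ell'(Q)}|\nabla\theta_k^\lambda-\psi^\lambda|+\Psi_\ep.
\]
Together with \eqref{osc}, this proves (ii).

By (A3), $\hat\zeta_k\to\bar\zeta:=\hat\zeta(\cdot,u,p)$ in measure. The bounded functions $u_k$ and $\iota(\hat\zeta_k)$ therefore converge in $L^1_{\rm loc}$, and the shift and the convolution in \eqref{scheme} preserve their limits. Hence $(\eta_k,\zeta_k)\to(u,\bar\zeta)$ in measure, and $(b_k,\sigma_k)\to(b,\sigma):=(B,\Sigma)(\cdot,u,\bar\zeta)$. By (A3) we have $\bar\zeta=p\sigma$. The convergence of $f_k^\lambda$ follows from the continuity of $F$.
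\end{proof}

\begin{theo}\label{weak}
Suppose that (A1)--(A3) hold. Then, for every $T>0$ and $x_0\in\R^n$, the flow \eqref{flow} has a weak equilibrium solution. It satisfies
\[
|Y^t_s|\le C,\qquad\E\int_0^T\sup_{t\le s}|Z^t_s|^2\,ds\le C,
\]
and $(Y^s_s,Z^s_s)$ is a Borel function of $(s,X_s)$. The constant $C$ does not depend on $\rho$.
\end{theo}

\begin{proof}
Let $X^k$ be the diffusion with coefficients $(b_k,\sigma_k)$, started at $(0,x_0)$ and driven by $W^k$. The coefficients are uniformly bounded. By tightness and Skorokhod's theorem, we may assume that $(X^k,W^k)\to(X,W)$ uniformly on $[0,T]$ a.s. We use the usual augmentation of the filtration generated by $(X,W)$, for which $W$ is a Brownian motion.

The upper bound in (F3) passes to the occupation measure of $X$, first for open sets by Fatou's lemma and then for Borel sets. By Lusin's theorem we obtain the implication
\begin{equation}\label{along}
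h_k\to h\text{ in measure}\quad\Longrightarrow\quad h_k(s,X^k_s)\to h(s,X_s)\text{ in }\Leb\otimes\mathbb P\text{-measure}.
\end{equation}
Applying Fatou's lemma to finite subsets of $\Lambda_0$, we deduce from Proposition~\ref{apriori}(i) that
\begin{equation}\label{dom}
\E\int_0^T\sup_\lambda|\psi^\lambda(s,X_s)|^2ds\le C.
\end{equation}
Put $\tilde X_s:=X_s-\int_0^sb\,dr$ and $M^\lambda_s:=\theta^\lambda(s,X_s)+\int_0^sf^\lambda\,dr$, where integrands are evaluated at $(r,X_r)$. For $\lambda\in\Lambda_0$ and $r\in[0,T]$, consider the processes
\begin{gather*}
\tilde X,\qquad\tilde XW^\top-\int_0^\cdot\sigma\,ds,\qquad\tilde X\tilde X^\top-\int_0^\cdot\sigma\sigma^\top ds,\\
(\mu_r(s,X_s))_{s\le r},\qquad M^\lambda,\qquad M^\lambda W^\top-\int_0^\cdot\psi^\lambda\sigma\,ds.
\end{gather*}
Their counterparts at level $k$ are martingales by It\^o's formula. By Proposition~\ref{apriori}(i), these martingales are bounded in $L^{3/2}(\mathbb P)$, and their integrands are bounded in $L^2(\Leb\otimes\mathbb P)$. By Lemma~\ref{compact} and \eqref{along}, they converge in $L^1(\mathbb P)$ at each time. Hence all six processes are martingales.

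The first three show that $dX=b\,ds+\sigma\,dW$. The fourth shows that $\E_t[X_r]=\mu_r(t,X_t)$ for $r\ge t$. The last two show that $d\langle M^\lambda,W\rangle=\psi^\lambda\sigma\,ds$. Now define
\begin{equation}\label{repr}
\lambda_t:=\ell(t,X_t),\qquad Y^t_s:=\theta^{\lambda_t}(s,X_s),\qquad Z^t_s:=\psi^{\lambda_t}(s,X_s)\,\sigma(s,X_s).
\end{equation}
Approximate $\lambda_t$ uniformly by $\mathcal F_t$-measurable $\Lambda_0$-valued random variables. By \eqref{dom} and dominated convergence in $L^2$, the process $Y^t_s+\int_t^sf^{\lambda_t}dr$ is a continuous square-integrable martingale on $[t,T]$ whose bracket with $W$ is $\int_t^sZ^t_r\,dr$. Subtracting $Y^t_t+\int_t^sZ^t_r\,dW_r$ defines $N^t$.

The map $t\mapsto\lambda_t$ is continuous, so Definition~\ref{def}(ii) holds. By \eqref{diag}, we have $Y^s_s=u(s,X_s)$ and $Z^s_s=(p\sigma)(s,X_s)$. Lemma~\ref{compact}(iii) now identifies the equations just obtained with \eqref{flow}.
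\end{proof}

\subsection{The four-step scheme}

Suppose that $\Sigma=\Sigma(s,x,\eta)$. With $(u,p)$ given by \eqref{diag}, let $\cL$ be the generator of
\[
\sigma=\Sigma(\cdot,u),\qquad b=B(\cdot,u,p\sigma).
\]
We consider the non-local system
\begin{equation}\label{pde}
\begin{cases}
\partial_s\theta^\lambda+\cL\theta^\lambda+F^\lambda(s,x,u,p\sigma,\theta^\lambda,\nabla\theta^\lambda\sigma)=0\ \ (s<T),\qquad\theta^\lambda(T)=G^\lambda,\\
\partial_s\mu_r+\cL\mu_r=0\ \ (s<r),\qquad\mu_r(s,x)=x\ \ (s\ge r).
\end{cases}
\end{equation}
If no coefficient involves $(\xi,\bar x,\zeta)$, the first line is the system proposed in \cite[Section 4]{H}.

\begin{defi}
A \emph{decoupling field} is a continuous pair $(\theta,\mu)$ such that $\theta^\lambda$ and $\mu_r$ are locally in $W^{1,2}_\infty$ on $\{s<T\}$ and $\{s<r\}$, respectively, \eqref{pde} holds a.e., and, for some $K<\infty$,
\begin{gather}
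|\theta^\lambda|+|\nabla\theta^\lambda|+|\nabla\mu_r|\le K,\qquad|\theta^\lambda-\theta^{\lambda'}|+\sqrt{T-s}\,|\nabla\theta^\lambda-\nabla\theta^{\lambda'}|\le KD(\lambda,\lambda'),\label{first}\\
\sqrt{T-s}\,|\nabla^2\theta^\lambda|+|\nabla^2\mu_r|\le K.\label{second}
\end{gather}
\end{defi}

\begin{theo}\label{strong}
Suppose that (A1)--(A2) hold and that $\Sigma$ is independent of $\zeta$. Then, for every $T>0$, there is a unique decoupling field, and it satisfies \eqref{first}--\eqref{second} with $K=C$. For every $x_0$ and every Brownian motion $W$, the flow \eqref{flow} has an equilibrium solution with bounded $(Y,Z)$. It is given by $dX=b\,ds+\sigma\,dW$ and \eqref{repr} with $\psi=\nabla\theta$.
\end{theo}

\begin{proof}
Assumption (A3) holds with $\hat\zeta=p\Sigma$. In Steps 1 and 2 we estimate the approximations \eqref{scheme} and omit the index $k$.

\emph{Step 1.} Let $P^0$ be the transition operators of $(0,\sigma)$. By It\^o's formula,
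\begin{equation}\label{duh}
\theta^\lambda(s)=P^0_{s,T}G^\lambda+\int_s^TP^0_{s,s'}\tilde f^\lambda(s')\,ds',\qquad\mu_r(s)-x=\int_s^rP^0_{s,s'}(\nabla\mu_r\,b)(s')\,ds'
\end{equation}
for $s\le T$ and $s\le r$, respectively, where $\tilde f^\lambda:=f^\lambda+\nabla\theta^\lambda b$. Proposition~\ref{apriori}(iii) gives $[\sigma(s)]_\alpha\le C$. Thus \eqref{heat} holds for $P^0$ with $K=C$.

We have $|\tilde f^\lambda|\le C(1+\sup_{\lambda'}|\nabla\theta^{\lambda'}|)$ and $[G^\lambda]_1\le L$. The singular Gronwall inequality therefore yields $|\nabla\theta^\lambda|+|\nabla\mu_r|\le C$. Next, by (A2) and Proposition~\ref{apriori}(ii), $E(s):=\|\nabla\theta^\lambda(s)-\nabla\theta^{\lambda'}(s)\|_\infty$ satisfies
\[
E(s)\le C(T-s)^{-1/2}D(\lambda,\lambda')+C\int_s^T(s'-s)^{-1/2}E(s')\,ds'.
\]
This proves \eqref{first} with $K=C$.

\emph{Step 2.} Interpolating between $j=1$ and $j=2$ in \eqref{heat}, we get from \eqref{duh}
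\[
[\nabla\theta^\lambda(s)]_{1/2}\le C(T-s)^{-1/4},\qquad[\nabla\mu_r(s)]_{1/2}\le C.
\]
By \eqref{first}, $\ell$ and $u$ are $C$-Lipschitz in $x$, and $|\nabla\theta^\lambda-\nabla\theta^{\lambda'}|\le C(T-s)^{-1/4}D(\lambda,\lambda')^{1/2}$. Hence $[p(s)]_{1/2}\le C(T-s)^{-1/4}$. Since $T-s-1/k\ge(T-s)/2$ in \eqref{scheme}, it follows that
\[
[b(s)]_{1/2}+[\tilde f^\lambda(s)]_{1/2}+[(\nabla\mu_r\,b)(s)]_{1/2}\le C(T-s)^{-1/4}.
\]
We insert this in \eqref{duh} and use \eqref{heat} with $j=2$. As $\int_s^T(s'-s)^{-3/4}(T-s')^{-1/4}ds'\le C$, we obtain \eqref{second} with $K=C$.

\emph{Step 3.} Let $k\to\infty$ as in Lemma~\ref{compact}. By \eqref{second} and the equations, the gradients converge locally uniformly on $\{s<T\}$, while the Hessians and the time derivatives converge locally weakly$^*$ in $L^\infty$. The coefficients converge boundedly in measure. Hence the limit is a decoupling field, and we may take $\psi=\nabla\theta$.

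By \eqref{first}--\eqref{second}, the limiting pair $(b,\sigma)$ is bounded, and it is Lipschitz in $x$ uniformly on $[0,T']$ for each $T'<T$. Thus the process $X$ in the proof of Theorem~\ref{weak} is the unique strong solution of its SDE. The filtration generated by $(X,W)$ is then the Brownian one, and we obtain an equilibrium solution. Since it is a functional of $W$, it can be realized for any given Brownian motion.

\emph{Step 4.} Let $(\theta',\mu')$ be another decoupling field. In this step $C$ may depend on its constant $K$. Put
\begin{align*}
E_j(s)&:=\sup_\lambda\|\nabla^j(\theta^\lambda-\theta'^\lambda)(s)\|_\infty+\sup_r\|\nabla^j(\mu_r-\mu'_r)(s)\|_\infty,\quad j=0,1,\\
E(s)&:=(T-s)^{-1/2}E_0(s)+E_1(s).
\end{align*}
The equations bound the time derivatives by $C(T-s)^{-1/2}$, so $E$ is bounded. By \eqref{first}, $|u-u'|\le CE_0$ and $|p-p'|\le CE$. By \eqref{second} and (A2), each difference $v=\theta^\lambda-\theta'^\lambda$ or $v=\mu_r-\mu_r'$ satisfies
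\[
\bigl|\partial_sv+\tfrac12\tr(\sigma\sigma^\top\nabla^2v)\bigr|\le CE(s)
\]
and has terminal value $0$. Applying (F1) to the regular pair $(0,\sigma)$, we get
\[
E_0(s)\le C\int_s^TE(s')\,ds',\qquad E_1(s)\le C\int_s^T(s'-s)^{-1/2}E(s')\,ds'.
\]
Thus $E(s)\le C\int_s^T(s'-s)^{-1/2}E(s')\,ds'$, and $E=0$.
\end{proof}

For a scalar state, the existence argument also covers a volatility which involves $Z^s_s$.

\begin{prop}\label{scalar}
Suppose that (A1)--(A3) hold and $n=1$. Suppose also that, for each $R>0$, $\hat\zeta$ is Lipschitz in $(x,\eta,p)$ on $\{|\eta|+|p|\le R\}$, uniformly in $s$. Then, for every $T$ and $x_0$, the flow \eqref{flow} has an equilibrium solution with bounded $(Y,Z)$.
\end{prop}

\begin{proof}
For $n=1$ the function $\nabla P^0_{\cdot,r}f$ solves an equation in divergence form, and Kruzhkov's estimates apply; see \cite{Kr} and \cite[Chapter XI]{Li}. They give \eqref{heat} for $P^0$ with $j=1$ and $K=C$, together with
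\[
[\nabla P^0_{s,r}f]_{\alpha_1}\le C(r-s)^{-(1+\alpha_1)/2}\|f\|_\infty
\]
for some $\alpha_1=\alpha_1(L)\in(0,1)$. No modulus of continuity of $\sigma$ enters.

Step 1 above therefore gives \eqref{first} for the approximations. By \eqref{duh} and the last estimate, $p_k$ is H\"older continuous in $x$, uniformly in $k$ and $s\le T'$, for each $T'<T$. By \eqref{scheme}, the same is true of $\sigma_k$. Hence all of \eqref{heat} holds for $P^0$ on $[0,T']$, uniformly in $k$.

We now use \eqref{duh} with a terminal time in $(T',T)$. As in Step 2, we first bound $[\nabla\theta_k^\lambda(s)]_{1/2}$ and $[p_k(s)]_{1/2}$ on every interval $[0,T']$. We then bound $[\tilde f_k^\lambda(s)]_{1/2}$, and finally $\nabla^2\theta_k^\lambda$, on every such interval. In the limit we may take $\psi=\nabla\theta$, and $u$, $p$, $b$ and $\sigma$ are Lipschitz in $x$ uniformly on $[0,T']$. We conclude as in Step 3.
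\end{proof}

\section{Uniqueness and approximation}\label{s5}

In this section no coefficient involves $\zeta$, so that \eqref{flow} is the system studied in \cite{H}. We recall its discretization. Let $\Pi=\{0=t_0<\dots<t_N=T\}$ have mesh $\|\Pi\|$. Put $\tau(s):=t_{k-1}$ on $[t_{k-1},t_k)$ and $\tau(T):=t_{N-1}$. A \emph{$\Pi$-equilibrium solution} is a square-integrable solution, in the Brownian filtration, of the system obtained by keeping only the BSDEs with $t=t_0,\dots,t_{N-1}$ and replacing $Y^s_s$ by $\mathcal Y^\Pi_s:=Y^{\tau(s)}_s$. We denote its forward component by $X^\Pi$.

\begin{theo}\label{unique}
Suppose that (A1)--(A2) hold and that no coefficient involves $\zeta$. Let $T>0$ be arbitrary. Then the equilibrium solution $(X,Y,Z)$ is unique, even if Definition~\ref{def}(ii) is not required. Moreover, for every partition $\Pi$, every $\Pi$-equilibrium solution satisfies
\begin{equation}\label{rate}
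\E\Bigl[\sup_s|X^\Pi_s-X_s|^2\Bigr]+\sup_s\E\bigl[|\mathcal Y^\Pi_s-Y^s_s|^2\bigr]\le C\bigl(\rho(\|\Pi\|)^2+\|\Pi\|\bigr).
\end{equation}
\end{theo}

\begin{proof}
Let $(\theta,\mu)$ and $(X,Y,Z)$ be given by Theorem~\ref{strong}. Let $(X',Y',Z')$ be either a $\Pi$-equilibrium solution, with $h:=\|\Pi\|$, or an equilibrium solution, with $h:=0$ and $\tau(s):=s$. Put $\eta_s:=Y'^{\,\tau(s)}_s$.

By (A1) and the conditional form of the standard BSDE estimate,
\[
|\eta_s|^2\le C+C\,\E_s\int_s^T|\eta_r|^2dr.
\]
Iterating this inequality gives $|\eta_s|\le C$. In particular, $X'$ has bounded coefficients. Define
\[
e_s:=\eta_s-u(s,X'_s),\qquad I(t):=\int_t^T(T-r)^{-1/2}\|e_r\|_{L^2}\,dr.
\]
The drift and the volatility of $X'$ differ from $b(s,X'_s)$ and $\sigma(s,X'_s)$ by at most $C|e_s|$. It\^o's formula for $\mu_r(s,X'_s)$ and \eqref{pde}--\eqref{second} thus give
\begin{equation}\label{cond}
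\bigl\|\E_t[X'_r]-\mu_r(t,X'_t)\bigr\|_{L^2}\le CI(t),\quad t\le r.
\end{equation}
Likewise, $\hat Y_s:=\theta^\lambda(s,X'_s)$ and $\hat Z_s:=\nabla\theta^\lambda(s,X'_s)\Sigma(s,X'_s,\eta_s)$ are bounded and satisfy
\[
d\hat Y_s=-\bigl(F^\lambda(s,X'_s,\eta_s,\hat Y_s,\hat Z_s)+R_s\bigr)ds+\hat Z_s\,dW_s,\qquad\hat Y_T=G^\lambda(X'_T),
\]
with $|R_s|\le C(T-s)^{-1/2}|e_s|$. On $[t,T]$ this remains true for an $\mathcal F_t$-measurable $\Lambda_0$-valued $\lambda$. For $t$ in the range of $\tau$, we compare this BSDE with that of $Y'^{\,t}$ by the standard stability estimate, and let $\lambda$ tend uniformly to $\ell(t,X'_t)$. By (A2) and \eqref{cond},
\[
\bigl\|Y'^{\,t}_s-\theta^{\ell(t,X'_t)}(s,X'_s)\bigr\|_{L^2}\le CI(t),\quad s\ge t.
\]
Take $t=\tau(s)$. The function $\mu$ is $C$-Lipschitz in $(s,x)$, so
\[
\bigl\|D(\ell(t,X'_t),\ell(s,X'_s))\bigr\|_{L^2}\le\rho(h)+C\sqrt h.
\]
Since $e$ is bounded, we also have $I(t)\le I(s)+C\sqrt h$. Using \eqref{first}, we arrive at
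\[
\|e_s\|_{L^2}\le C\bigl(\rho(h)+\sqrt h\bigr)+C\int_s^T(T-r)^{-1/2}\|e_r\|_{L^2}\,dr.
\]
Gronwall's inequality gives $\sup_s\|e_s\|_{L^2}\le C(\rho(h)+\sqrt h)$. As $u$ is $C$-Lipschitz in $x$,
\[
\E\Bigl[\sup_s|X'_s-X_s|^2\Bigr]\le C\int_0^T\|e_s\|_{L^2}^2ds,\qquad|\eta_s-Y^s_s|\le|e_s|+C|X'_s-X_s|.
\]
This proves \eqref{rate}. If $h=0$, then $X'=X$ and $\eta_s=Y^s_s$. Uniqueness for BSDEs then gives $(Y'^{\,t},Z'^{\,t})=(Y^t,Z^t)$ for every $t$.
\end{proof}

\begin{rem}
If $F$ and $G$ are independent of $(\xi,\bar x)$, the discretized flow is a classical forward-backward SDE, as observed in \cite{H}. It is then uniquely solvable for every $\Pi$ by Theorems~\ref{strong} and~\ref{unique}, applied with $mN$ in place of $m$. In the general case we do not assert that $\Pi$-equilibrium solutions exist.

Neither term in \eqref{rate} can be improved. To see this, take $n=m=d=1$, $B=F=0$, $\Sigma=1$ and a uniform partition, with $G=\rho(t)$ or $G=\sin\xi$.
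\end{rem}

\section{Concluding remarks and future problems}\label{s6}

We first show that three of our assumptions cannot simply be dropped. In the examples, $n=m=d=1$ and $F=0$. The first two are classical.

Without ellipticity, uniqueness fails. Let $B=\eta$, $\Sigma=0$, $G=\max(-1,\min(x,1))$, $T=1$ and $x_0=0$. Then $X_s=cs$, $Y=c$, $Z=0$ is a solution for every $|c|\le1$.

Without boundedness of $G$, existence fails. Let $B=\eta$, $\Sigma=1$, $G=x$ and $T=1$. A solution would satisfy $\E[X_1]=x_0+\E[X_1]$, which is impossible for $x_0\ne0$.

For random coefficients, $Z^s_s$ need not be square-integrable, however small $T$ is; compare the example in \cite[Section 2]{H2}. Take disjoint compact intervals $I_j\subset(0,T)$ increasing to $T$. Take continuous functions $0\le h_j\le j^{-1/2}$ with disjoint supports and $h_j=j^{-1/2}$ on $I_j$. Write the sign of the increment of $W$ over $I_j$ as $\epsilon_j=\int_{I_j}z^j\,dW$. The terminal condition $G(t)=\sum_jh_j(t)\epsilon_j$ is bounded and continuous in $t$, uniformly in $\omega$. However, $Z^t_s=h_j(t)z^j_s$ for $s\in I_j$, and hence $\E\int_0^T|Z^s_s|^2ds=\sum_j1/j=\infty$.

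Three problems remain. The first is uniqueness when $B$ or $F$ involves $Z^s_s$. Theorem~\ref{strong} gives uniqueness of the decoupling field, but it does not exclude non-Markovian solutions, to which Theorem~\ref{maximal} does not apply.

The second concerns a volatility which involves $Z^s_s$. We have no uniqueness result in this case. For $n\ge2$, we also have not shown that the martingales $N^t$ in Theorem~\ref{weak} vanish, or that the Brownian filtration suffices.

The third is to allow linear growth of $B$ in $Z^s_s$, as Delarue~\cite{D02} does for classical equations. Our proof of Proposition~\ref{apriori} needs a pointwise bound for the drift, which such a growth condition does not provide.

\end{document}
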